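# Multi-dimensional Parametric Mincuts in Few Rounds of Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many oracle calls, and how many successive rounds of calls, are needed to compute the characteristic set of a MAP inference problem with $m$ constraints. Lim, Jung and Kohli compute it with $|\mathcal V_g|+|\chi_g|$ successive calls, one for each vertex and each facet of the Lagrangian dual. We first lower this count to $Q=\min\{|\mathcal V_g|+|\chi_g|,\,C\}$, where $C$ is the number of possible constraint instances. Our main result is that, for $\beta$-bit integer data, $(1+\varepsilon)Q$ calls suffice in an expected $O(\varepsilon^{-2}m^3\beta\log 2C)$ rounds. The number of rounds is thus polynomial in $m$ and $\beta$, even when the output is exponentially large. We also show that $\Omega(\beta)$ rounds are necessary with linearly many calls. With $\mathrm{poly}(|\chi_g|)$ calls and fixed $m$, the optimal number of rounds is $\Theta(\beta/\log\beta)$.

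## 1 Introduction

MAP inference in a Markov random field amounts to minimizing an energy over labellings. For binary pairwise submodular energies, one graph cut does this. The problem becomes NP-hard when statistics of the solution are prescribed, such as the area or boundary length of a segmented object. A standard response is to move the constraints into the energy with Lagrange multipliers. Every minimizer of the Lagrangian solves the constrained problem exactly for its own statistics, and these minimizers form the *characteristic set* $\chi_g$.

Lim, Jung and Kohli [17] compute this set from an oracle that minimizes the Lagrangian for given multipliers. Their main result (Theorems 1 and 2 of [17]) is that the algorithm DualSearch finds $\chi_g$ with $|\mathcal V_g|+|\chi_g|$ calls, where $\mathcal V_g$ is the vertex set of the dual function $g$. In their experiments this means several hundred thousand graph cuts per image, each chosen after the previous one has finished.

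It is natural to make the calls in large batches. With two or more constraints, this raises two difficulties. Calls at different vertices of the current approximation may return the same labelling, so much of a batch may be wasted. Moreover, a facet may be exposed only at a vertex created by the previous discovery, so discoveries may form long chains. We show that both difficulties can be overcome together, at almost no cost in the number of calls.

### 1.1 Our contribution

Let $C$ be the number of candidate constraint instances, let $\beta$ be the bit length of the constraint values and the search region, and put
$$Q=\min\{|\mathcal V_g|+|\chi_g|,\ C\}.$$
Precise definitions are in Section 2. One can always arrange that $\log C=O(m\beta)$.

| Algorithm | Data | Oracle calls | Rounds |
|---|---|---|---|
| DualSearch [17] | real | $\lvert\mathcal V_g\rvert+\lvert\chi_g\rvert$ | $\lvert\mathcal V_g\rvert+\lvert\chi_g\rvert$ |
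| InstanceSearch (Theorem 1) | real | $\le Q$ | $\le Q$ |
| **BatchSearch (Theorem 2)** | integer | $\le(1+\varepsilon)Q$ | $O(\varepsilon^{-2}m^3\beta\log 2C)$ expected |
| GridSearch (Theorem 3), fixed $m$ | integer | $\mathrm{poly}(\lvert\chi_g\rvert)$ | $O(\beta/\log\beta)$ |

The main result is Theorem 2. BatchSearch is randomized, but its correctness and its bound on the number of calls hold in every execution. It needs no general position assumption and no estimate of the output size. For odd $m\ge3$, there are problems on which DualSearch makes $\Omega(C^{(m+1)/2})$ successive calls, while BatchSearch makes at most $2C$ calls in $O(\log^2C)$ expected rounds.

We complement the algorithms with lower bounds. Theorem 4 shows that linearly many calls force $\Omega(\beta)$ rounds. For fixed $m$ and $\varepsilon$, Theorem 2 is therefore optimal except possibly for the factor $\log 2C$. The same theorem shows that the round bound of GridSearch is optimal, and that some bound on the bit length is indispensable. Theorem 5 shows that, on each nondegenerate real problem, the number of calls of InstanceSearch is optimal within a factor of two.

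### 1.2 Related work

The method of probing the vertices of the current approximation goes back to Eisner and Severance [9] for one parameter. Fernández-Baca and Srinivasan [12] treated two parameters. The same scheme appears in geometric probing [8], in the computation of resultant polytopes [10], and in the dual Benson algorithm of multi-objective optimization [2]. See [18] for a survey. Recent work retains this scheme. Nemesch et al. [19] extend it to polyhedral parameter sets, and Shaji et al. [21] save calls by a learned stopping rule that gives up exactness.

For one parameter, the subproblems of [9] are independent, and an area argument bounds the recursion depth logarithmically in the precision [7]. Theorem 2 is therefore of interest for $m\ge2$. In that range there are parallel implementations with measured speedups [6], but we know of no earlier bound that combines few rounds with a near-optimal number of calls. Solving the dual separately for every constraint instance takes few rounds, but it costs at least $C$ calls, which can be exponentially more than $Q$.

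We borrow several ideas.

- InstanceSearch runs Kelley's method [15], called DualMax in [17], for all instances with a shared pool of hyperplanes. Its elementary counting argument resembles those in [4] and [3, Proposition 2.2.2].
- BatchSearch uses the center of gravity method [16, 20], sampling in the spirit of Clarkson [5], and backtracking of the kind used in noisy binary search [11].
- Geometric grids like that of GridSearch are common in parametric approximation [14].

The new ingredient in Theorem 2 is a way of charging wasted calls to progress made by all unresolved instances, including those that were not sampled.

## 2 Setup and preliminaries

### 2.1 Energy minimization with constraints

A *problem* consists of an energy $f:\{0,1\}^n\to\mathbb R$, constraint functions $H=(h_1,\dots,h_m):\{0,1\}^n\to\mathbb R^m$, and a search region $S=\prod_{i=1}^m[N_i,M_i]$ with $N_i<M_i$. Following [17], we write
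$$L(x,\lambda)=f(x)+\lambda^TH(x),\qquad g(\lambda)=\min_xL(x,\lambda),\qquad \chi_g=\bigcup_{\lambda\in S}\operatorname*{argmin}_xL(x,\lambda).$$
For a nonempty $X\subseteq\chi_g$, the induced dual and its polyhedron are
$$g_X(\lambda)=\min_{x\in X}L(x,\lambda),\qquad \Gamma_X=\{(\lambda,z):\lambda\in S,\ z\le g_X(\lambda)\}.$$
Put $\Gamma=\Gamma_{\chi_g}$, so that $\Gamma\subseteq\Gamma_X$, and let $\mathcal V_g$ be the vertex set of $\Gamma$. A point $q\in\mathbb R^{m+1}$ is written $(\lambda_q,z_q)$.

An algorithm accesses $f$ and $H$ through an oracle $\mathcal O$. For $\lambda\in S$, the oracle returns one minimizer $x$ of $L(\cdot,\lambda)$, together with $f(x)$ and $H(x)$. The choice among tied minimizers is an arbitrary fixed function of $\lambda$.

**Definition 1 (Complete set).** A set $X\subseteq\chi_g$ is *complete* if $g_X=g$ on $S$. A problem is *tie-free* if every $x\in\chi_g$ is the only minimizer for some $\lambda\in S$.

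The task is to output a complete set with its values of $f$ and $H$. This determines $g$ and its skeleton. In a tie-free problem, the only complete set is $\chi_g$ itself. The proof of Theorem 1 in [17] uses tie-freeness implicitly, since otherwise the oracle may never reveal some members of $\chi_g$. Our upper bounds do not assume it.

The algorithm is also given a finite set $B\supseteq H(\chi_g)$ of *constraint instances*, and $C=|B|$. For example, $B$ may be the set of all possible constraint instances counted in Section 5.1.1 of [17].

### 2.2 Rounds and integer data

A *round* is a finite batch of calls, all chosen before any of their answers is seen.

**Definition 2 (Integer data).** The data are *integer* if $f$ is integer-valued, $B\subseteq\{-U,\dots,U\}^m$, and all $N_i,M_i$ lie in $\{-M,\dots,M\}$, for given positive integers $U$ and $M$. We set
$$\beta=\lceil\log_2(4mMU)\rceil,\qquad \Delta=(m+1)!\,U^m.$$

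No bound on $|f|$ is needed. If only $U$ is known, we let $B$ be the full grid, and then $\log C=O(m\beta)$. An energy whose values are multiples of $2^{-t}$ is handled by scaling $f$ and $S$ by $2^t$, which adds $t$ to $\beta$.

By Cramer's rule, the coordinates of a vertex of any $\Gamma_X$ have a common denominator at most $\Delta$. Each $g_X$ is $mU$-Lipschitz in the maximum norm.

**Definition 3 (Center).** A point $c$ is a *center* of a convex body $K$ if every closed halfspace containing $c$ contains at least a quarter of the volume of $K$.

A center lies in the interior of $K$. Centers exist by Grünbaum's theorem [13]: every closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.

## 3 Computing the Characteristic Set

### 3.1 Algorithm description

We organize the search around constraint instances. For $b\in B$, let
$$\ell_b(q)=z_q-b^T\lambda_q.$$
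Among the maximizers of $\ell_b$ over $\Gamma_X$, let $v_X(b)$ be the one with lexicographically smallest $\lambda$. It is a vertex of $\Gamma_X$. If $X\subseteq X'$ and $v_X(b)\in\Gamma_{X'}$, then $v_{X'}(b)=v_X(b)$.

We maintain a set $X\subseteq\chi_g$ of labellings and a set $Y\subseteq\mathcal V_g$ of confirmed vertices.

**Definition 4 (Settled instance).** An instance $b\in B$ is *settled* if $b\in H(X)$ or $v_X(b)\in Y$. Otherwise it is *open*.

**Lemma 1.** *A settled instance stays settled as $X$ and $Y$ grow. If $H(x)$ is settled, then $L(x,\cdot)\ge g_X$ on $S$. In particular, $X$ is complete once no instance is open.*

*Proof.* The first claim holds because points of $Y$ belong to every $\Gamma_X$.

For the second, let $b=H(x)$. If $b=H(x')$ with $x'\in X$, then $f(x')\le f(x)$ because $x'$ minimizes $L(\cdot,\lambda)$ for some $\lambda$, and the claim follows. If instead $v=v_X(b)\in Y$, then for all $\lambda\in S$,
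$$g_X(\lambda)-b^T\lambda\le z_v-b^T\lambda_v\le L(x,\lambda_v)-b^T\lambda_v=f(x).$$
Applying the second claim to every $x\in\chi_g$ gives the third. ∎

Both algorithms of this section start with one call $x_0=\mathcal O(\lambda_0)$ at a corner $\lambda_0$ of $S$, and set $X=\{x_0\}$ and $Y=\emptyset$. Every later call is made at a point $q$ on behalf of an instance $b$. Its answer $x=\mathcal O(\lambda_q)$ is processed as follows.

> **Absorb**$(b,q,x)$
>
> 1. If $L(x,\lambda_q)<g_X(\lambda_q)$, add $x$ to $X$.
> 2. Otherwise, if $b$ is open and $q=v_X(b)$, add $q$ to $Y$.
> 3. Otherwise, declare the call *wasted*.

All calls that are not wasted, including the initial one, are *useful*.

The sequential algorithm **InstanceSearch** repeatedly picks an open $b$, calls the oracle at $q=v_X(b)$, and absorbs the answer. It stops when no instance is open.

**Example of execution.** Take the toy problem of [17], with $f=x_1+x_2$, $H=(x_1-x_2,\,2|x_1-x_2|)$ and $S=[-2,2]^2$. Here $B=\{(1,2),(0,0),(-1,2)\}$. The initial call at $(-2,-2)$ returns $x=(1,0)$. The instance $(0,0)$ leads to a call at $(2,2)$, which returns $x=(0,0)$. The instance $(-1,2)$ leads to a call at $(2,-2)$, which returns $x=(0,1)$. All instances are settled after three calls, whereas $|\mathcal V_g|+|\chi_g|=11$.

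We now describe the parallel algorithm, for integer data. Put $\delta=1/(8M\Delta^2)$ and $\gamma=\delta^{m+1}$. We encode the lexicographic rule in the linear function
$$\psi_b(\lambda,z)=\ell_b(\lambda,z)-\sum_{i=1}^m\delta^i\lambda_i.$$
By Lemma 3 below, $v_X(b)$ is the unique maximizer of $\psi_b$ over $\Gamma_X$.

Each open instance $b$ keeps a stack $Z_b$ of points of $\Gamma_X$, along which $\psi_b$ increases from bottom to top. The instance tentatively assumes that its top point $\mathrm{top}(b)$ lies in $\Gamma$, and proposes a better point without calling the oracle.

> **Push**$(b)$. Let $q=\mathrm{top}(b)$ and $v=v_X(b)$.
>
> 1. If $\psi_b(v)-\psi_b(q)\ge\gamma$, push a center of the *cap* $\{u\in\Gamma_X:\psi_b(u)\ge\psi_b(q)\}$.
> 2. Otherwise, if $q\ne v$, push $v$.

The tentative assumptions are tested only on a random sample of instances. The sample size is governed by a credit $r$, to which a useful call adds $\varepsilon$ and from which a wasted call subtracts $1$.

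> **Algorithm 1: BatchSearch**
>
> **Input:** oracle $\mathcal O$, region $S$, set $B$, and $\varepsilon\in(0,1]$. **Output:** $X$.
>
> Make the initial call. Set $r=0$ and $\alpha=\varepsilon/100$. Let every stack consist of the single point $\bar q=(\lambda_0,g(\lambda_0))$.
>
> While some instance is open, perform a push step with probability $\alpha$, and a query step otherwise.
>
> *Push step.* Apply Push$(b)$ to every open $b$.
>
> *Query step.*
> 1. Let $p=\lfloor r/4\rfloor$. Draw $b_0,\dots,b_p$ independently and uniformly from the open instances.
> 2. Set $q_0=v_X(b_0)$, and $q_j=\mathrm{top}(b_j)$ for $1\le j\le p$.
> 3. Call the oracle at $\lambda_{q_0},\dots,\lambda_{q_p}$ in one round.
> 4. Run Absorb$(b_j,q_j,\mathcal O(\lambda_{q_j}))$ for $j=0,\dots,p$ in this order. Let $w$ be the number of wasted calls.
> 5. Set $r\leftarrow r+\varepsilon(p+1-w)-w$.
> 6. Delete from all stacks the points outside $\Gamma_X$.

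The point $\bar q$ lies in $\Gamma$, so no stack ever becomes empty.

### 3.2 Correctness of the algorithm

The proofs of all remaining statements are in Appendix A. We begin by counting useful calls.

**Lemma 2.** *Absorb preserves $X\subseteq\chi_g$ and $Y\subseteq\mathcal V_g$, and at most $Q$ calls are useful. A call is useful if, when it is absorbed, $b$ is open and either $q=v_X(b)$ or $q\in\Gamma_X\setminus\Gamma$.*

InstanceSearch therefore wastes no calls, and Lemmas 1 and 2 give our first theorem.

**Theorem 1.** *For arbitrary real data, InstanceSearch outputs a complete set with at most $Q=\min\{|\mathcal V_g|+|\chi_g|,\,C\}$ oracle calls.*

The saving can be a power of $C$. Let $m=2k-1$ be fixed. Number the labellings $t=1,\dots,C$, put $H(t)=(t,t^2,\dots,t^m)$ and $f(t)=t^{m+1}$, and let $S=[-M,M]^m$ with $M=(2C)^{m+1}$. Up to an additive constant, $L(t,\lambda)$ can be any monic polynomial of degree $m+1$ with all roots in $[1,C]$.

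The polynomials $(t-t_0)^{m+1}$ show that this problem is tie-free. For any $k$ disjoint pairs $\{t_j,t_j+1\}$ of labellings, the polynomial $\prod_j(t-t_j)(t-t_j-1)$ has $m+1$ minimizers with affinely independent values of $H$. It therefore gives a vertex of $\Gamma$. Thus $|\mathcal V_g|\ge\binom{C-k}{k}=\Omega(C^k)$, whereas $Q=C$ and $\beta=O(\log C)$.

We turn to BatchSearch. The first lemma justifies the use of $\psi_b$.

**Lemma 3.** *Let $v=v_X(b)$, and let $u\in\Gamma_X$ be a vertex of $\Gamma_X$ or of $\Gamma$, with $u\ne v$. Then $\psi_b(v)-\psi_b(u)\ge\gamma$. In particular, $v$ is the unique maximizer of $\psi_b$ over $\Gamma_X$.*

**Definition 5 (Stalled instance).** An open instance $b$ is *stalled* if $\mathrm{top}(b)\in\Gamma$ and $\mathrm{top}(b)\ne v_X(b)$.

The algorithm does not know which instances are stalled. A call for such an instance may be wasted, but a push makes real progress for it.

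**Lemma 4.** *There is an integer $T=O(m^3\beta)$ such that, in every execution, each stack holds at most $T+1$ points, and each instance is stalled at the start of at most $T$ push steps.*

A query step *affects* an open instance if it settles the instance or deletes its top point. Waste that is not due to stalling is paid for by affected instances.

**Lemma 5.** *Fix the state before a query step with $p\ge1$. Let $\sigma$ be the fraction of open instances that are stalled, and let $\pi$ be the expected fraction that the step affects. Then $\mathbb E[w/p]\le\sigma+\pi$.*

The credit is bounded by $\varepsilon C$, so it cannot grow geometrically for long. Over a long execution, an $\Omega(\varepsilon)$ fraction of a typical batch must therefore be wasted. Lemmas 4 and 5 turn this waste into progress for the whole population of open instances.

**Theorem 2 (Main theorem).** *For integer data and any $\varepsilon\in(0,1]$, BatchSearch never makes more than*
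$$(1+\varepsilon)\min\{|\mathcal V_g|+|\chi_g|,\ C\}$$
*oracle calls, and its output is always complete. There is an*
$$R=O(\varepsilon^{-2}m^3\beta\log 2C)$$
*such that, for every integer $j\ge1$, it performs more than $jR$ steps with probability at most $2^{-j}$. In particular, the expected number of rounds is $O(\varepsilon^{-2}m^3\beta\log 2C)$.*

As in [17], this theorem counts oracle calls. The work between calls is also polynomial for fixed $m$, even when $B$ is an exponentially large grid.

**Lemma 6.** *Let $m$ be fixed and let $B$ be the full grid. BatchSearch can be implemented so that every queried $\lambda$ has $O(\beta)$ bits. Its $t$-th step then takes expected time polynomial in $t$, $n$, $|\chi_g|$, $\beta$ and the encoding lengths of $\varepsilon$ and $f(x_0)$. If $B$ is given as a list, the same holds with an additional polynomial dependence on $C$.*

## 4 The optimal number of rounds

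We now allow any number of calls polynomial in $|\chi_g|$, and determine the number of rounds up to a constant factor. Throughout this section $m$ is fixed.

### 4.1 GridSearch

For integer data, put $\eta=1/(3\beta)$ and $\theta=\eta/(4mMU\Delta)$. Let $W$ be the set of integer powers of $1+\eta$ in $[1,(m+1)/\theta]$.

A *refinement round* considers every $x\in X$ and every tuple $u_0,\dots,u_m$ of vertices of $\Gamma_X$ on the hyperplane $z=L(x,\lambda)$, with repetitions allowed. It calls the oracle at all points
$$\frac{\sum_iw_i\lambda_{u_i}}{\sum_iw_i},\qquad (w_0,\dots,w_m)\in W^{m+1},$$
and then adds all answers to $X$.

**Lemma 7.** *Let $E=\max_S(g_X-g)$. Then $E=0$ or $E\ge1/\Delta$. After a refinement round, this maximum is at most $E/\beta$.*

The algorithm **GridSearch** has two steps.

**Step 1.** Run InstanceSearch for at most $\lceil\sqrt\beta\rceil$ calls, and stop if it finishes.

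**Step 2.** Perform $1+\lfloor\log_\beta(4mMU\Delta)\rfloor$ refinement rounds, and output $X$.

**Theorem 3.** *For fixed $m$ and integer data, GridSearch deterministically outputs a complete set with $\mathrm{poly}(|\chi_g|)$ oracle calls in $O(\beta/\log\beta)$ rounds.*

### 4.2 Lower bounds

The bound on rounds holds already for graph cuts with linear constraints.

**Theorem 4.** *For all positive integers $k$ and $\kappa$, there is a family of tie-free problems with integer data, common $S$ and $B$, pairwise submodular $f$ and linear $H$, satisfying*
$$|\chi_g|=C=k+1,\qquad |\mathcal V_g|=O(k),\qquad \beta=\Theta(k\log 2\kappa),$$
*with the following property. Suppose that, on every problem of the family, a randomized algorithm succeeds with probability at least $2/3$ and makes at most $\kappa k$ calls in expectation. Then it uses at least $k/4$ rounds in expectation on some problem of the family.*

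Three choices of $\kappa$ are of interest.

- With $\kappa$ constant, $O(|\mathcal V_g|+|\chi_g|)$ calls force $\Omega(\beta)$ rounds. On these problems, Theorem 2 with $\varepsilon=1$ gives $O(\beta\log\beta)$.
- With $\kappa$ a fixed power of $k$, $\mathrm{poly}(|\chi_g|)$ calls force $\Omega(\beta/\log\beta)$ rounds. This matches Theorem 3.
- If the bit length is unrestricted, $\kappa$ may be arbitrary. Any bound on the calls in terms of $|\chi_g|$ alone then forces $\Omega(|\chi_g|)$ rounds.

The last theorem concerns the number of calls. Its proof is the usual hidden-facet argument from geometric probing [8].

**Theorem 5.** *Consider a tie-free problem with $B=H(\{0,1\}^n)$, in which $\ell_b$ has a unique maximizer over $\Gamma$ for every $b\in B\setminus H(\chi_g)$. On this problem, any deterministic algorithm that is correct for all real energies and all oracles makes at least half as many calls as InstanceSearch.*

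## 5 Applications

### 5.1 Labelling problems in computer vision

Consider foreground-background segmentation of an $n$-pixel image with integer potentials. Impose any fixed combination of the size, mean, variance, covariance and boundary constraints of [17], written with polynomially bounded integer coefficients. Let $S$ have polynomially bounded integer corners, and suppose that the Lagrangian is submodular throughout $S$. An oracle call is then one graph cut, and both $\beta$ and $\log C$ are $O(\log n)$.

**Corollary 1.** *In this setting, a complete set can be computed with at most $(1+\varepsilon)Q$ graph cuts in $O(\varepsilon^{-2}\log^2n)$ expected rounds. It can also be computed deterministically with $\mathrm{poly}(|\chi_g|)$ graph cuts in $O(\log n/\log\log n)$ rounds.*

Taking $\varepsilon=1/\log n$ gives $(1+o(1))Q$ graph cuts in $O(\log^4n)$ expected rounds. These are asymptotic guarantees. We have not optimized the constants or run experiments.

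### 5.2 Combinatorial optimization

The upper bounds on calls and rounds use only that the set of labellings is finite. They therefore apply to any combinatorial problem whose Lagrangian can be minimized on $S$. This includes the submodular minimization, shortest path and project selection problems discussed in [17]. When the constraint coefficients are given in binary, the characteristic set may be exponentially large. The expected number of rounds in Theorem 2 is still polynomial in the input length, even if $m$ is part of the input.

## 6 Conclusions

For integer data, the characteristic set can be computed in polynomially many rounds in $m$ and $\beta$, with at most $1+\varepsilon$ times as many calls as DualSearch and sometimes far fewer. For polynomially many calls and fixed $m$, the optimal number of rounds is $\Theta(\beta/\log\beta)$. We leave open whether the factor $\log 2C$ in Theorem 2 can be removed, and whether BatchSearch has a deterministic counterpart.

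# Appendix

## A Proofs

### A.1 Proof of Lemma 2

Every oracle answer lies in $\chi_g$. If Line 2 of Absorb adds $q$, then $q=v_X(b)$ and the test in Line 1 has failed. Hence $z_q=g_X(\lambda_q)=g(\lambda_q)$, and $q\in\Gamma$. A vertex of $\Gamma_X$ that lies in $\Gamma\subseteq\Gamma_X$ is a vertex of $\Gamma$, so $q\in\mathcal V_g$.

If Line 1 adds $x$, then $x$ is new, and $H(x)$ was open by Lemma 1. The call settles $H(x)$. If Line 2 adds $q$, then $q$ is new because $b$ was open, and the call settles $b$. The initial call adds $x_0$ and settles $H(x_0)$. Thus each useful call adds a new element of $\chi_g$ or $\mathcal V_g$, and also settles a new instance. There are at most $Q$ such calls.

Finally, let $b$ be open. If $q=v_X(b)$, then Line 1 or Line 2 applies. If $q\in\Gamma_X\setminus\Gamma$, then $L(x,\lambda_q)=g(\lambda_q)<z_q\le g_X(\lambda_q)$, and Line 1 applies. ∎

### A.2 Proof of Lemma 3

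Put $d_0=\ell_b(v)-\ell_b(u)$, and $d_i=(\lambda_u)_i-(\lambda_v)_i$ for $1\le i\le m$. These numbers are not all zero, since $u\ne v$. By the definition of $v$, the first nonzero one, say $d_j$, is positive. It is a difference of two fractions with denominators at most $\Delta$, so $d_j\ge\Delta^{-2}$. Also $|d_i|\le2M$ for $i\ge1$. Therefore
$$\psi_b(v)-\psi_b(u)=\sum_{i=j}^m\delta^id_i\ \ge\ \delta^j(\Delta^{-2}-4M\delta)=\frac{\delta^j}{2\Delta^2}\ \ge\ \gamma.$$
Every point of $\Gamma_X$ is a convex combination of vertices plus a nonnegative multiple of $(0,-1)$. Since $\psi_b$ strictly decreases in that direction, $v$ is the unique maximizer. ∎

### A.3 Proof of Lemma 4

Put
$$s=\frac{\gamma}{4mU},\qquad T=2+\Big\lceil(m+1)\log_{4/3}\frac{6mMU}{s}\Big\rceil.$$
Since $\log\Delta=O(m\beta)$, we have $\log(1/s)=O(m^2\beta)$ and $T=O(m^3\beta)$. Fix an instance $b$.

*Volumes of caps.* Let $K$ be a cap used in Line 1 of Push, with $q$ and $v$ as defined there. Choose an axis-parallel cube $F\subseteq S$ of side $s$ containing $\lambda_v$. This is possible because the sides of $S$ have length at least $1$. On $F$ we have $g_X\ge z_v-mUs$, so $\Gamma_X$ contains the cube
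$$F\times[z_v-(mU+1)s,\ z_v-mUs]. \tag{1}$$
On this cube,
$$\psi_b\ \ge\ \psi_b(v)-(mU+1)s-m(U+1)s\ \ge\ \psi_b(v)-\gamma\ \ge\ \psi_b(q).$$
Hence $K$ contains the cube (1), and is a convex body.

A center is interior to its cap, and $v$ is the unique maximizer of $\psi_b$. So every push strictly increases $\psi_b$, and the stack is ordered by $\psi_b$. In particular, every $(\lambda,z)\in K$ satisfies $\psi_b(\lambda,z)\ge\psi_b(\bar q)$. It also satisfies $z\le L(x_0,\lambda)$. These inequalities give $-4mMU\le z-z_{\bar q}\le2mMU$. Consequently
$$s^{m+1}\le\operatorname{vol}K\le(6mMU)^{m+1}.$$
Call a sequence of such caps *shrinking* if each has at most $3/4$ of the volume of its predecessor. A shrinking sequence has at most $T-1$ members.

We use the following fact. If $c$ is a center of $K$, and $K'\subseteq K$ is a convex body whose interior does not contain $c$, then
$$\operatorname{vol}K'\le\tfrac34\operatorname{vol}K. \tag{2}$$
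Indeed, some closed halfspace contains $c$ and misses the interior of $K'$.

*Size of the stack.* Suppose that $c$ lies below $c'$ in the stack, and that they were pushed as centers of $K$ and $K'$. When $c'$ was pushed, $c$ was in the stack. Hence $K'\subseteq K\cap\{\psi_b\ge\psi_b(c)\}$, and (2) applies. The stack thus holds at most $T-1$ centers.

A point pushed in Line 2 equals $v_X(b)$ for as long as it stays in the stack, and nothing is pushed during that time. So there is at most one such point. Counting $\bar q$, we obtain $|Z_b|\le T+1$.

*Stalled push steps.* Consider a push step at whose start $b$ is stalled, with top point $q\in\Gamma$.

Suppose first that Line 2 pushes $v$. Let $v^*=v_{\chi_g}(b)$, the vertex that maximizes $\psi_b$ over $\Gamma$. Then
$$\psi_b(v^*)\ge\psi_b(q)>\psi_b(v)-\gamma,$$
so $v=v^*$ by Lemma 3. This point is never deleted and remains equal to $v_X(b)$. Thus $b$ is never stalled again.

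Otherwise, Line 1 pushes a center $c$ of a cap $K$. Suppose that the next push step at which $b$ is stalled also uses Line 1, with cap $K'$. The point $q$ is never deleted, so $K'\subseteq K$. If $c$ is still in the stack, then $\psi_b\ge\psi_b(c)$ on $K'$. If $c$ has been deleted, then $c\notin K'$. In either case $c$ is not interior to $K'$, and (2) applies.

The caps of the stalled push steps therefore form a shrinking sequence, which is followed by at most one stalled step using Line 2. The total is at most $T$. ∎

### A.4 Proof of Lemma 5

Call $0$ is useful by Lemma 2. Let $A$ be the set of instances open at the start of the step. The stacks do not change until the end of the step.

For $1\le j\le p$, let $A_j$ consist of those $b\in A$ that, just before call $j$ is absorbed, are settled or have $\mathrm{top}(b)\notin\Gamma_X$. Every member of $A_j$ is affected by the step. The set $A_j$ is determined by $b_0,\dots,b_{j-1}$, so it is independent of $b_j$. Hence
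$$\Pr[b_j\in A_j]=\frac{\mathbb E|A_j|}{|A|}\le\pi.$$

Suppose that $b_j\notin A_j$ and that $b_j$ was not stalled at the start. When call $j$ is absorbed, $b_j$ is open and $q_j\in\Gamma_X$. If $q_j\notin\Gamma$, the call is useful by Lemma 2. Otherwise $q_j$ was equal to $v_X(b_j)$ at the start. It still is, because it has not been cut off, and again the call is useful.

So call $j$ is wasted with probability at most $\sigma+\pi$. Averaging over $j$ proves the lemma. ∎

### A.5 Proof of Theorem 2

The output is complete by Lemma 1.

*Number of calls.* Call $0$ of each query step is useful, so $w\le p\le r$ and the credit stays nonnegative. After each step, $r$ equals $\varepsilon$ times the number of useful calls other than the initial one, minus the number of wasted calls. By Lemma 2, at most $Q$ calls are useful. Hence at most $\varepsilon Q$ calls are wasted, and $0\le r\le C$.

*A potential for the open instances.* Let $a_b$ count the push steps so far at whose start $b$ was stalled. Define
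$$\Phi=\sum_{b\text{ open}}\Big(1+\frac{T-a_b+\alpha(|Z_b|-1)}{T}\Big).$$
By Lemma 4, each summand lies in $[1,3]$. Set $\Lambda=1+\ln\Phi$ if $\Phi\ge1$, and $\Lambda=0$ if $\Phi=0$.

Fix a state with $k\ge1$ open instances, so that $k\le\Phi\le3k$. Define $\sigma$ and $\pi$ as in Lemma 5, also when $p=0$. Primes denote values after the next step. We always have
$$\Lambda'-\Lambda\le\frac{\Phi'-\Phi}{\Phi}.$$
This follows from concavity of the logarithm if $\Phi'\ge1$, and from $\Lambda\ge1$ if $\Phi'=0$.

A push step increases $\sigma k$ of the counters $a_b$, and adds at most one point to each stack. Thus $\Phi'-\Phi\le(\alpha-\sigma)k/T$, and
$$\Lambda'-\Lambda\le\frac{\alpha}{T}-\frac{\sigma}{3T}.$$
In a query step no summand increases, and each affected instance loses at least $\alpha/T$. The expected change of $\Lambda$ in such a step is therefore at most $-\alpha\pi/(3T)$. Weighting the two cases by $\alpha$ and $1-\alpha$ gives
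$$\frac{3T}{\alpha}\,\mathbb E[\Lambda'-\Lambda]\ \le\ 3\alpha-\sigma-(1-\alpha)\pi. \tag{3}$$

*A potential for the credit.* Let $\rho=r+4$. A push step leaves $\rho$ unchanged. In a query step, let $\omega=w/p\in[0,1]$, with $\omega=0$ if $p=0$. We have $p+1\ge\max\{1,r/4\}\ge\rho/8$ and $p\le\rho/4$. Therefore
$$\frac{\rho'}{\rho}=1+\frac{\varepsilon(p+1)-(1+\varepsilon)w}{\rho}\ \ge\ 1+\frac\varepsilon8-\frac\omega2\ \ge\ \Big(1+\frac\varepsilon8\Big)\Big(1-\frac\omega2\Big).$$
For $0\le y\le1/2$ we have $\ln(1+y)\ge y/2$ and $\ln(1-y)\ge-2y$. Hence $\ln(\rho'/\rho)\ge\varepsilon/16-\omega$. Using Lemma 5 and averaging over both kinds of step, we obtain
$$\mathbb E[\ln\rho'-\ln\rho]\ \ge\ (1-\alpha)\Big(\frac{\varepsilon}{16}-\sigma-\pi\Big). \tag{4}$$

*Number of steps.* Put
$$\Psi=\frac{3T}{\alpha}\Lambda+\ln\frac{C+4}{\rho}.$$
Subtracting (4) from (3), and using $\alpha=\varepsilon/100$, gives
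$$\mathbb E[\Psi'-\Psi]\ \le\ 3\alpha-\alpha\sigma-\frac{(1-\alpha)\varepsilon}{16}\ \le\ -\frac{\varepsilon}{32}. \tag{5}$$
In every reachable state,
$$0\le\Psi\le\Psi_{\max}:=\frac{3T}{\alpha}(1+\ln 3C)+\ln(C+4).$$

Let $\tau$ be the number of steps remaining from any reachable state. Summing (5) gives $\frac{\varepsilon}{32}\,\mathbb E[\min(\tau,t)]\le\Psi_{\max}$ for every $t$. Hence $\mathbb E\tau\le32\Psi_{\max}/\varepsilon$. Take
$$R=\lceil64\Psi_{\max}/\varepsilon\rceil=O(\varepsilon^{-2}m^3\beta\log 2C).$$
By Markov's inequality, from any reachable state the algorithm stops within $R$ steps with probability at least $1/2$. Applying this to $j$ consecutive blocks of $R$ steps proves the tail bound. The initial call takes one round, and each step takes at most one. ∎

### A.6 Proof of Lemma 6

*Centers.* Let $c$ be the centroid of a cap $K$, and put $\xi=1/(4(m+1))$. For $y\in K$, the point $(1-\xi)c+\xi y$ is the centroid of the body $(1-\xi)K+\xi y\subseteq K$. This body has volume $(1-\xi)^{m+1}\operatorname{vol}K\ge\frac34\operatorname{vol}K$. Since $3/(4e)>1/4$, Grünbaum's theorem shows that the point is a center of $K$.

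Letting $y$ range over the cube (1) gives an explicit cube of centers, of side $\xi s$. From it we select, by a fixed rule, a point whose coordinates are integer multiples of $\xi s$. The $\lambda$-coordinates of all stack points then have $O(\beta)$ bits, as do those of all vertices. In fixed dimension, the vertices and the centroid of a rational polytope are computable in polynomial time, the latter by triangulation.

*Stacks.* We do not store the stacks. Instead, we record the set $X$ at every push step. The stack of a sampled instance is rebuilt by replaying the pushes and deletions. A step samples at most $1+Q$ instances, and $Q\le|\chi_g|+(|\chi_g|+2m)^{m+1}$.

*Sampling.* If $B$ is a list, we test each instance for being open. Suppose that $B$ is the full grid. By Lemma 3, for $v\in Y$ we have $v_X(b)=v$ exactly when $\psi_b(v)\ge\psi_b(u)$ for all vertices $u$ of $\Gamma_X$. These are linear inequalities in $b$, and their solution sets in $B$ are disjoint for different $v$.

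Barvinok's algorithm [1] counts the integer points of a rational polytope of fixed dimension in polynomial time. We can therefore count the instances settled by $Y$ in any sub-box of $B$. Treating the points of $H(X)$ individually, we obtain the number of open instances in that sub-box. This gives the termination test. Repeatedly bisecting the box, and choosing a half with probability proportional to its count, gives a uniform sample. ∎

### A.7 Proof of Lemma 7

The function $z-g(\lambda)$ is convex on $\Gamma_X$ and decreases in the direction $(0,-1)$. Its maximum $E$ is therefore attained at a vertex. The coordinates of that vertex have a common denominator $D\le\Delta$, so $E$ is a multiple of $1/D$. This proves the first claim. For the second, we may assume $E\ge1/\Delta$.

Fix $\lambda\in S$, and choose $x\in X$ with $g_X(\lambda)=L(x,\lambda)$. The face of $\Gamma_X$ on the hyperplane of $x$ is a polytope of dimension at most $m$. By Carathéodory's theorem, it has vertices $u_0,\dots,u_m$ such that $\lambda=\sum_ia_i\lambda_{u_i}$ is a convex combination. Let $\Sigma$ be the convex hull of the $\lambda_{u_i}$. On $\Sigma$, the function $g_X$ equals $L(x,\cdot)$ and is affine.

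Put $a_i'=(1-\theta)a_i+\theta/(m+1)$ and $\lambda'=\sum_ia_i'\lambda_{u_i}$. Then $\|\lambda-\lambda'\|_\infty\le2M\theta$. Choose $w_i\in W$ with
$$w_i\le(m+1)a_i'/\theta<(1+\eta)w_i.$$
Let $c_i=w_i/\sum_jw_j$. The point $\mu=\sum_ic_i\lambda_{u_i}$ is queried in the round. Let $x'$ be the answer.

We have $(1+\eta)c_i\ge a_i'$ and $(1+\eta)a_i'\ge c_i$ for all $i$. Hence there are $y,y'\in\Sigma$ with
$$(1+\eta)\mu=\lambda'+\eta y,\qquad(1+\eta)\lambda'=\mu+\eta y'.$$
On $\Sigma$, the function $G=g_X-g$ is convex, with values in $[0,E]$. The function $A=g_X-L(x',\cdot)$ is affine there, with $A\le G$ and $A(\mu)=G(\mu)$. It follows that
$$G(\lambda')\le G(\mu)+\eta E,\qquad A(\lambda')=(1+\eta)A(\mu)-\eta A(y)\ge G(\mu)-\eta E.$$
Thus $L(x',\lambda')-g(\lambda')=G(\lambda')-A(\lambda')\le2\eta E$. Since $L(x',\cdot)-g$ is $2mU$-Lipschitz on $S$,
$$L(x',\lambda)-g(\lambda)\le2\eta E+4mMU\theta=2\eta E+\frac{\eta}{\Delta}\le3\eta E=\frac E\beta.$$
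As $\lambda$ was arbitrary, the lemma follows. ∎

### A.8 Proof of Theorem 3

The function $L(x_0,\cdot)-g$ vanishes at $\lambda_0$ and is $2mU$-Lipschitz. So $E\le4mMU$ after Step 1. By Lemma 7, Step 2 ends with $E<1/\Delta$, and hence with $E=0$. The output is therefore complete. For fixed $m$ we have $\log\Delta=O(\beta)$, so the number of rounds is $O(\sqrt\beta+\beta/\log\beta)=O(\beta/\log\beta)$.

Each $\Gamma_X$ has at most $(|\chi_g|+2m)^{m+1}$ vertices, and $|W|=O(\beta^2)$. The number of calls in Step 2 is thus polynomial in $|\chi_g|$ and $\beta$. By Theorem 1, Step 1 makes at most $Q$ calls, and Step 2 is reached only if $\sqrt\beta<Q$. Since $Q=\mathrm{poly}(|\chi_g|)$, the total is $\mathrm{poly}(|\chi_g|)$. ∎

### A.9 Proof of Theorem 4

It suffices to treat $m=1$. For larger fixed $m$, append identically zero constraints with multipliers in $[0,1]$.

*The family.* Let $J=4\kappa+2$ and $D=2J$. A problem is specified by digits $d_1,\dots,d_k$, each taken from the $J$ odd numbers $1,3,\dots,D-1$. Put $a_i=\sum_{j\le i}d_jD^{k-j}$, so that $a_0=0$ and $a_k-a_i<D^{k-i}$. Let $S=[0,D^k]$, and consider the lines
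$$P_0(\lambda)=0,\qquad P_i(\lambda)=2^{k-i}(\lambda-a_i)\quad(1\le i\le k).$$
With $n=k$ and a sufficiently large integer $A$, define $f$ and $H$ by
$$L(x,\lambda)=\sum_{i=1}^k\big(P_i(\lambda)-P_{i-1}(\lambda)\big)x_i+A\sum_{i=1}^{k-1}x_{i+1}(1-x_i).$$
Then $f$ is pairwise submodular and $H$ is linear. Only the labellings $1^i0^{k-i}$ can be minimizers on $S$, and the Lagrangian of $1^i0^{k-i}$ is $P_i$. The oracle returns the minimizing line of smallest index. We take $B=\{0,1,2,4,\dots,2^{k-1}\}$, $U=2^{k-1}$ and $M=D^k$. This gives $C=k+1$ and $\beta=\Theta(k\log 2\kappa)$.

*Where later lines are visible.* For $i\ge1$, define the open interval
$$I_i=(a_i-D^{k-i},\ a_i+D^{k-i}).$$
Suppose that $P_j$, with $j>i$, is minimal at $\lambda$. From $P_j(\lambda)\le0$ we get $\lambda\le a_j<a_i+D^{k-i}$. From $P_j(\lambda)\le P_i(\lambda)$ we get
$$(2^{j-i}-1)(a_i-\lambda)\le a_j-a_i<D^{k-i}.$$
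So $\lambda\in I_i$. Consequently, the answer to a call outside $I_i$ is determined by $d_1,\dots,d_i$.

The point $a_{i-1}$ lies outside $I_i$. At this point $P_i$ is negative and all earlier lines are nonnegative, so $P_i$ is the only minimal line there. Likewise, $P_0$ is the only minimal line at $D^k$. The problem is therefore tie-free, with $|\chi_g|=k+1$ and $|\mathcal V_g|=k+2$. Different digit strings give different functions $g$, because $a_k$ is the smallest zero of $g$.

*Revealing the digits.* Choose the digits independently and uniformly, and condition on the random choices of the algorithm. Once the calls of a round are fixed, reveal further digits one at a time. Stop after the first newly revealed $d_i$ for which $I_i$ contains no call of this round, or when no digits remain. The revealed digits determine all answers so far. Conditionally on them, the remaining digits are still independent and uniform.

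Suppose that $i$ digits are known before a round with $p$ calls. For $j\ge1$, more than $j$ digits are revealed in this round only if $I_{i+j}$ contains a call. There are $J^j$ equally likely positions of $I_{i+j}$. They are pairwise disjoint, because their midpoints are distinct odd multiples of their common radius. The event thus has probability at most $pJ^{-j}$. The expected number of digits revealed in the round is at most $1+p/(J-1)$.

Let $\bar R$ be the expected number of rounds, over both the digits and the algorithm's choices. Summing over rounds, the expected total number of revealed digits is at most
$$\bar R+\frac{\kappa k}{J-1}\le\bar R+\frac k4.$$
If some digit is unrevealed at the end, the output determines $g$ correctly with conditional probability at most $1/J\le1/6$. The success probability is at least $2/3$, so all $k$ digits are revealed with probability at least $1/2$. Hence $\bar R+k/4\ge k/2$. Some problem of the family therefore requires at least $k/4$ rounds in expectation. ∎

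### A.10 Proof of Theorem 5

Let $X$ and $Y$ be the final sets of InstanceSearch, which makes $|X|+|Y|$ calls. Let $F\subseteq S$ be the finite set of points queried by the other algorithm.

That algorithm must receive every $x\in\chi_g$ as an answer. Otherwise, raising $f(x)$ would keep all its answers valid. It would also change $g$, because the problem is tie-free. Thus $|F|\ge|X|$.

Now let $v\in Y$, inserted on behalf of an instance $b$. Let $X'$ be the set of labellings known at that moment, so that $b\notin H(X')$. By Lemma 1, every $x$ with $H(x)=b$ satisfies $L(x,\cdot)\ge g_{X'}$ on $S$. Such an $x$ is never the only minimizer, so $b\notin H(\chi_g)$. By assumption, $v$ is then the unique maximizer of $\ell_b$ over $\Gamma$.

Suppose that $\lambda_v\notin F$. Choose $x$ with $H(x)=b$, and reset $f(x)$ so that
$$\max_{\lambda\in F}\big(g(\lambda)-b^T\lambda\big)<f(x)<\ell_b(v).$$
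All answers remain valid, but $g(\lambda_v)$ decreases. This contradicts correctness.

So $\lambda_v\in F$ for every $v\in Y$. Distinct vertices have distinct $\lambda$-coordinates, and hence $|F|\ge|Y|$. Together, the two bounds give $|F|\ge(|X|+|Y|)/2$. ∎
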